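# The Sample Complexity of State Similarity in Continuous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The bisimulation metric of a Markov decision process can be approximated by replacing transition distributions with samples. Ferns et al. (2006) proved that this approximation converges almost surely when the state space is finite. In this paper, we extend their theorem to Lipschitz processes on compact metric spaces and determine the number of samples needed. On every geodesic space of finite box dimension, the answer is given up to logarithmic factors by one formula in the packing numbers of the space. In dimension $D$, accuracy $\varepsilon$ costs $|A|\,\varepsilon^{-\max\{D+2,\,2D/\alpha\}}$ transitions, where $\alpha\in(0,1]$ compares the discount with the rate at which the dynamics can expand distances. A multilevel sampling method attains this bound, while sampling on a single grid can be polynomially worse. The matching lower bound holds for all adaptive algorithms, even if only one distance is wanted and there is only one action.

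## 1 Introduction

Large Markov decision processes (MDPs) are often simplified by merging states that behave alike. Bisimulation metrics (Ferns et al., 2004; 2005) measure this likeness: two states are close if every action gives them similar rewards and similar distributions over future states. Distributions are compared with the Kantorovich metric, which requires the transition probabilities.

Ferns et al. (2006) proposed using $i$ sampled transitions for each state and action instead. Their main theorem says that, in a finite MDP, the resulting metric converges uniformly to the true one, almost surely, as $i\to\infty$. It gives no rate, and continuous state spaces were left for later work. Ferns et al. (2011) treated continuous spaces by sampling at a finite set $U$ of representative states, with an asymptotic guarantee. Tao et al. (2025) obtained an explicit bound of order $|U|^2/\varepsilon^2$ samples per representative and action. Calo et al. (2025) gave a bound cubic in the number of states for finite Markov chains observed through sample streams. These are all upper bounds, and they do not say what the problem actually costs.

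The closest rates come from a neighboring problem. Backhoff et al. (2022) learn the law of a finite-horizon process on $[0,1]^D$ with Lipschitz kernels, in the adapted Wasserstein distance. For two periods, their rates correspond to the case $\alpha=1$ of our exponent. Two issues remain beyond that work. Over an infinite horizon, the dynamics can amplify small differences faster than the discount suppresses them. Also, estimating a distance might be much easier than learning a law, and a similar distinction is known to matter for value functions (Belomestny, 2026).

In this paper, we give matching upper and lower bounds, up to logarithmic factors. The upper bound holds on every compact metric space and contains the convergence theorem of Ferns et al. (2006) as a special case. The lower bound, which is the main technical contribution, shows that one distance can be as expensive as the entire metric.

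Section 2 fixes the setting. Section 3 describes the sampling method and states the main theorem, and Section 4 compares it with earlier methods. Section 5 concludes, and Appendix A contains the proofs.

## 2 Background

### 2.1 Markov Decision Processes

Let $(S,\rho)$ be a compact metric space of diameter at most 1, and let $A$ be a finite set of actions. An MDP assigns to each state $s$ and action $a$ a reward $r_s^a$ and a Borel probability measure $P_s^a$ on $S$.

For a continuous cost $h$, the Kantorovich functional $T_K(h)(P,Q)$ is the minimum of $\mathbb E[h(X,Y)]$ over all couplings of $P$ and $Q$. If $h$ is a pseudometric, Kantorovich–Rubinstein duality (Villani, 2009) gives $T_K(h)(P,Q)=\|P-Q\|_h$. Here, for a signed measure $\mu$ of total mass zero,
$$\|\mu\|_h=\sup\Big\{\int f\,d\mu:\ |f(x)-f(y)|\le h(x,y)\text{ for all }x,y\Big\}.$$
A norm without a subscript is the uniform norm.

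**Definition 2.1.** For $L>0$, an MDP is *$L$-Lipschitz* if for all $s,t,a$,
$$|r_s^a-r_t^a|\le\rho(s,t)\qquad\text{and}\qquad\|P_s^a-P_t^a\|_\rho\le L\rho(s,t).$$

An algorithm knows $S$, $L$ and the rewards. It learns about transitions through *calls*: it names a pair $(s,a)$ and receives an independent draw from $P_s^a$. Calls may be chosen adaptively and at random.

The packing number $\mathcal N(\tau)$ is the largest size of a *$\tau$-separated* subset of $S$, that is, one with pairwise distances at least $\tau$. We say that $S$ has *finite box dimension* if $\mathcal N(\tau)\le K\tau^{-K}$ for some $K$ and all $\tau\le1$. A *segment* is an isometric copy of an interval of positive length. Every geodesic space with more than one point is connected and contains a segment.

### 2.2 Bisimulation Metrics

Fix $c\in(0,1)$. The bisimulation metric $d_{fix}^c$ is the unique continuous fixed point of
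$$F^c(h)(s,t)=\max_{a\in A}\big(|r_s^a-r_t^a|+c\,T_K(h)(P_s^a,P_t^a)\big).$$
The map $F^c$ contracts the uniform norm by the factor $c$, and $d_{fix}^c$ is a pseudometric (Ferns et al., 2004; 2011; see also Lemma A.1).

Let $\alpha$ be the largest number in $(0,1]$ with $cL^\alpha\le1$:
$$\alpha=1\ \text{ if }cL\le1,\qquad\alpha=\frac{\log(1/c)}{\log L}\ \text{ if }cL>1.$$
States at ground distance $\tau$ can be at bisimulation distance about $\tau^\alpha$. The same exponent governs the Hölder regularity of value functions (Maran et al., 2023).

## 3 State Similarity Metrics

### 3.1 Fixed Point with Sampling

The *single-grid* method of Ferns et al. (2011) fixes a finite set $U\subseteq S$, a Borel rounding map $[\cdot]:S\to U$ that is the identity on $U$, and an integer $i$. It draws $i$ transitions at each $(u,a)$, rounds them, and computes the bisimulation metric of the empirical MDP on $U$. The distance between $s$ and $t$ is estimated by that between $[s]$ and $[t]$. For finite $S$ and $U=S$, this is the metric $d_i^c$ of Ferns et al. (2006).

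The following calculation suggests what any method has to pay. Moving a fraction $m$ of the transition mass over a distance $\tau$ can change a bisimulation distance by $m\tau^\alpha$, so it matters once $m=\varepsilon/\tau^\alpha$. The Lipschitz condition allows such a change to be made independently at about $\mathcal N(m\tau)$ states. Resolving it at one state takes about $\mathcal N(\tau)/m^2$ samples. We therefore define
$$\Phi(\varepsilon)=\sup_{\varepsilon^{1/\alpha}\le\tau\le1}\ \mathcal N(\tau)\,\mathcal N(\varepsilon\tau^{1-\alpha})\,\Big(\frac{\tau^\alpha}{\varepsilon}\Big)^2.$$

### 3.2 Fixed Point with Multilevel Sampling

Each scale $\tau$ calls for its own grid and its own sample size. This is the principle of multilevel Monte Carlo (Heinrich, 2001), and level-dependent resolutions also appear in distribution regression (Tang & Yang, 2025).

For $\varepsilon\in(0,1/2]$, let $J=\lfloor\log_2\varepsilon^{-1/\alpha}\rfloor$. For $0\le j\le J$, put
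$$\tau_j=2^{-j},\qquad\eta_j=\varepsilon\tau_j^{1-\alpha},\qquad\rho_j=\min\{\rho,\tau_j\}.$$
The *levels* are $j=0,\dots,J$ if $\alpha<1$. If $\alpha=1$, the only level is $j=0$. All ties below are broken by a fixed measurable rule.

1. For each level $j$, choose a maximal $\eta_j$-separated set $U_j$. Draw $n_j=\lceil\Phi(\varepsilon)/\mathcal N(\eta_j)\rceil$ transitions at each $(u,a)\in U_j\times A$, and let $\tilde P_{j,u}^a$ be their empirical distribution.

2. Let $U$ be the grid of the last level, and let $u_j(s)$ be the point of $U_j$ nearest to $s$. For $s\in U$, let $\hat P_s^a$ be a distribution $Q$ on $U$ that minimizes, with $j$ ranging over the levels,
$$\max_j\ \eta_j^{-1}\,T_K(\rho_j)\big(Q,\tilde P_{j,u_j(s)}^a\big).$$
This is a linear program.

3. Compute the bisimulation metric of the finite MDP $(U,A,\hat P,r)$. Extend it to $S\times S$ by rounding to nearest points of $U$, and call the result $\hat d_\varepsilon$.

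### 3.3 Sample Complexity

**Theorem 3.1.** *Let $S$, $A$, $L$ and $c$ be as in Section 2, and let $\varepsilon,\beta\in(0,1/2]$. Then:*

1. *The metric $\hat d_\varepsilon$ uses at most $C|A|\Phi(\varepsilon)\log(1/\varepsilon)$ calls. For every $L$-Lipschitz MDP, with probability at least $1-\beta$,*
$$\|\hat d_\varepsilon-d_{fix}^c\|\le C\varepsilon\log^3\frac{|A|\,\mathcal N(\varepsilon^{1/\alpha})}{\varepsilon\beta}.$$
*The constant $C$ depends only on $c$ and $L$.*

2. *If $S$ has finite box dimension and $\varepsilon_i$ is a constant multiple of $i^{-1/2}$, then for every $L$-Lipschitz MDP, $\|\hat d_{\varepsilon_i}-d_{fix}^c\|=O(i^{-1/2}\log^3i)$ almost surely.*

3. *Suppose that $S$ has finite box dimension, is connected, and contains a segment. There are a reward function and states $s_0,t_0$ with the following property. For every algorithm making at most $|A|\Phi(\varepsilon)$ calls, there is an $L$-Lipschitz MDP with these rewards on which, with probability more than $1/3$, the algorithm's estimate of $d_{fix}^c(s_0,t_0)$ errs by more than*
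$$\frac{\varepsilon}{C'\log^{14}(|A|/\varepsilon)}.$$
*The constant $C'$ depends only on $S$, $c$ and $L$.*

After its rewards are rescaled, any finite MDP is 1-Lipschitz for the discrete metric. In that case $\alpha=1$, $U=S$ and $\Phi(\varepsilon)=|S|^2/\varepsilon^2$, so $\hat d_\varepsilon=d_i^c$ when $\varepsilon=\sqrt{|S|/i}$. Part 2 therefore contains the convergence theorem of Ferns et al. (2006), with a rate.

**Corollary 3.2.** *Suppose that $S$ is connected, contains a segment, and has $\mathcal N(\tau)\asymp\tau^{-D}$, as does $[0,1]^D$ with the maximum norm. As $\varepsilon\to0$, the number of calls needed for accuracy $\varepsilon$ with probability $2/3$ is, up to factors polylogarithmic in $|A|/\varepsilon$,*
$$|A|\,\varepsilon^{-\max\{D+2,\ 2D/\alpha\}}.$$
*This holds both for the whole metric in uniform norm and for the worst single pair of states.*

*Proof.* The expression defining $\Phi$ has order $\varepsilon^{-D-2}\tau^{\alpha(D+2)-2D}$. This is monotone in $\tau$, and its values at the endpoints are $\varepsilon^{-D-2}$ and $\varepsilon^{-2D/\alpha}$. Apply parts 1 and 3 with $\varepsilon$ rescaled by the logarithmic factors. □

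## 4 Comparison

A single grid in dimension $D$ needs spacing about $\varepsilon^{1/\alpha}$. With that grid, the bound of Tao et al. (2025) totals about $|A|\varepsilon^{-3D/\alpha-2}$ calls. Table 1 sets this beside Corollary 3.2.

| | From Tao et al. (2025) | Optimal |
|---|---|---|
| $D=1$, $\alpha=1$ | 5 | 3 |
| $D=1$, $\alpha=2/3$ | 6.5 | 3 |
| $D=3$, $\alpha=1$ | 11 | 6 |
| $D=3$, $\alpha=1/2$ | 20 | 12 |

Table 1: Exponent of $1/\varepsilon$ in the total number of calls

Part of this gap comes from the analysis alone. Inserting known rates for empirical measures (Dudley, 1969; Weed & Bach, 2019) into the single-grid bound of Ferns et al. (2011) gives the exponent $D/\alpha+\max\{2,D/\alpha\}$. Our lower bound shows that this is optimal when $D\ge2\alpha$ or $\alpha=1$. Outside that range, the single-grid method itself can fall short.

**Proposition 4.1.** *Let $S=[0,1]$, $\alpha<1$ and $\varepsilon\le1/2$. A single-grid method that has uniform error at most $\varepsilon$ with probability at least $2/3$ on every $L$-Lipschitz MDP makes $\Omega(|A|\varepsilon^{-2-1/\alpha})$ calls.*

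This exponent exceeds the optimal one whenever $1/2<\alpha<1$. At $\alpha=2/3$ it is $3.5$ rather than $3$.

There is also a contrast with value estimation. With one action, rollouts estimate the value of a given state from $O(\varepsilon^{-2}\log(1/\varepsilon))$ calls in any dimension. One bisimulation distance in such a chain can need about $\varepsilon^{-2D/\alpha}$ calls, which is the number of entries in a table of all distances on the finest grid.

## 5 Conclusions and future work

We have extended the convergence of sampled bisimulation metrics to Lipschitz MDPs on compact spaces of finite box dimension, with an explicit rate. On geodesic spaces, no algorithm improves on this rate by more than logarithmic factors, even for one pair of states.

We have not optimized the powers of the logarithms or the dependence on $c$ and $L$ in the constants. The lower bound uses connectedness, so it makes no claim about finite state spaces. It would also be interesting to know how the rate changes for smooth transition densities, or when data come from trajectories.

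## References

Backhoff, J., Bartl, D., Beiglböck, M., & Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability*, 32.

Belomestny, D. (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Calo, S., Jonsson, A., Neu, G., Schwartz, L., & Segovia-Aguas, J. (2025). Distances for Markov chains from sample streams. arXiv:2505.18005.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40.

Ferns, N., Castro, P. S., Precup, D., & Panangaden, P. (2006). Methods for computing state similarity in Markov decision processes. *UAI*.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*.

Ferns, N., Panangaden, P., & Precup, D. (2005). Metrics for Markov decision processes with infinite state spaces. *UAI*.

Ferns, N., Panangaden, P., & Precup, D. (2011). Bisimulation metrics for continuous Markov decision processes. *SIAM Journal on Computing*, 40.

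Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.

Jiao, J., Han, Y., & Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

Maran, D., Metelli, A. M., & Restelli, M. (2023). Tight performance guarantees of imitator policies with continuous actions. *AAAI*.

Niles-Weed, J., & Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

Tang, R., & Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. Preprint.

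Tao, Z., Xu, W., & You, X. (2025). A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. arXiv:2509.18714.

Valiant, G., & Valiant, P. (2011). The power of linear estimators. *FOCS*.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Weed, J., & Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25.

## Appendix A: Proofs

Throughout, $d=d_{fix}^c$.

### A.1 The Upper Bound

**Lemma A.1.** *In an $L$-Lipschitz MDP, $F^c$ has a unique continuous fixed point $d$. It is a pseudometric, and with $K_\varepsilon=\lceil\log(1/\varepsilon)/\log(1/c)\rceil$,*
$$d\le K_\varepsilon\,\rho^\alpha+\frac{\varepsilon}{1-c},\qquad d\le\frac{\rho^{\alpha/2}}{1-\sqrt c}.$$

*Proof.* The function $\omega(u)=\sum_{n\ge0}c^n\min\{1,L^nu\}$ is continuous, concave and nondecreasing. Let $h\le\omega(\rho)$ be a pseudometric, which is then continuous. The function $F^c(h)$ is also a pseudometric. Jensen's inequality, applied to a coupling that is optimal for $\rho$, gives $F^c(h)\le\rho+c\,\omega(L\rho)=\omega(\rho)$.

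By contraction, the iterates from $h=0$ converge uniformly to a fixed point $d\le\omega(\rho)$, and it is unique. The first bound follows from $\min\{1,x\}\le x^\alpha$ and $cL^\alpha\le1$, used on the terms $n<K_\varepsilon$. The second follows from $\min\{1,x\}\le x^{\alpha/2}$ and $cL^{\alpha/2}\le\sqrt c$. □

The next lemma is Dudley's (1969) chaining argument with our sample sizes. Note that $\eta_j$ is nonincreasing in $j$, that $\varepsilon^{1/\alpha}\le\eta_j\le\tau_j$, and that $\tau_J<2\varepsilon^{1/\alpha}$.

**Lemma A.2.** *Let $\tilde P$ be the empirical distribution of $n_j$ independent draws from $P$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\|\tilde P-P\|_{\rho_j}\le(2J+6+\sqrt x)\,\eta_j.$$

*Proof.* For $j\le i\le J$ we have $\tau_i^\alpha/\varepsilon=\tau_i/\eta_i$ and $\eta_i\le\eta_j$. Hence $\Phi(\varepsilon)\ge\mathcal N(\tau_i)\mathcal N(\eta_j)(\tau_i/\eta_j)^2$, and so
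$$\tau_i\sqrt{\mathcal N(\tau_i)/n_j}\le\eta_j.\tag{1}$$

Let $V_i$ be a maximal $\tau_i$-separated set. Let $p_J(s)$ be the point of $V_J$ nearest to $s$, and let $p_{i-1}(s)$ be the point of $V_{i-1}$ nearest to $p_i(s)$. If $f$ is 1-Lipschitz for $\rho_j$, we may subtract a constant so that $|f|\le\tau_j$. Write
$$f=(f-f\circ p_J)+\sum_{i=j+1}^J(f\circ p_i-f\circ p_{i-1})+f\circ p_j.$$
The first term is bounded by $\tau_J$. The term with index $i$ is a function of $p_i$ bounded by $2\tau_i$. Therefore
$$\|\tilde P-P\|_{\rho_j}\le2\tau_J+\sum_{i=j}^J2\tau_i\sum_{v\in V_i}\big|(\tilde P-P)(p_i^{-1}(v))\big|.$$

By Cauchy–Schwarz, the inner sum has mean at most $\sqrt{\mathcal N(\tau_i)/n_j}$. By (1), the right side has mean at most $(2J+6)\eta_j$. Changing one draw changes the left side by at most $\tau_j/n_j$, and (1) gives $\tau_j/\sqrt{n_j}\le\eta_j$. McDiarmid's inequality finishes the proof. □

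**Lemma A.3.** *For any probability measures $P$ and $Q$,*
$$\|P-Q\|_{\rho^\alpha}\le\tau_J^\alpha+4\sum_{j=0}^J\tau_j^{\alpha-1}\|P-Q\|_{\rho_j}.$$

*Proof.* Let $f$ be 1-Lipschitz for $\rho^\alpha$, and form the usual Lipschitz envelopes
$$f_j(x)=\inf_y\big(f(y)+\tau_j^{\alpha-1}\rho(x,y)\big).$$
Then $f_j$ is $\tau_j^{\alpha-1}$-Lipschitz for $\rho$, and $f_j\le f_{j+1}\le f$. Also $f-f_j\le\sup_{u\ge0}(u^\alpha-\tau_j^{\alpha-1}u)\le\tau_j^\alpha$.

Thus $f_{j+1}-f_j$ takes values in $[0,\tau_j^\alpha]$ and is $3\tau_j^{\alpha-1}$-Lipschitz for $\rho$, hence also for $\rho_j$. The function $f_0$ is 1-Lipschitz for $\rho_0=\rho$. Now integrate $f=f_0+\sum_{j<J}(f_{j+1}-f_j)+(f-f_J)$ against $P-Q$. □

**Proof of Theorem 3.1, parts 1 and 2.** Since $\mathcal N(\eta_j)\le\Phi(\varepsilon)$, each level uses at most $2|A|\Phi(\varepsilon)$ calls.

Put $x=\log\big((J+1)|A|\mathcal N(\varepsilon^{1/\alpha})/\beta\big)$ and $B=2J+6+\sqrt x$. By Lemma A.2 and a union bound, with probability at least $1-\beta$ we have $\|\tilde P_{j,u}^a-P_u^a\|_{\rho_j}\le B\eta_j$ for all $j,u,a$. We work on this event.

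Fix $s\in U$ and $a\in A$. At every level,
$$\|\tilde P_{j,u_j(s)}^a-P_s^a\|_{\rho_j}\le(B+L)\eta_j.$$
Rounding $P_s^a$ to $U$ moves it by at most $\eta_j$ in $\|\cdot\|_{\rho_j}$, for every level $j$. So the linear program has value at most $B+L+1$, and
$$\|\hat P_s^a-P_s^a\|_{\rho_j}\le B'\eta_j,\qquad B'=2B+2L+1.$$
Since $\tau_j^{\alpha-1}\eta_j=\varepsilon$, Lemma A.3 gives $\|\hat P_s^a-P_s^a\|_{\rho^\alpha}\le(2+4(J+1)B')\varepsilon$. When $\alpha=1$, this follows from level 0 alone. Applying Lemma A.1 to a coupling that is optimal for $\rho^\alpha$, we get
$$\|\hat P_s^a-P_s^a\|_d\le\zeta:=K_\varepsilon\big(2+4(J+1)B'\big)\varepsilon+\frac{\varepsilon}{1-c}.$$

We conclude by contraction, as in Ferns et al. (2006). Let $\hat F$ be the operator of the finite MDP. The triangle inequality for $\|\cdot\|_d$ gives $|\hat F(d)-d|\le2c\zeta$ on $U\times U$, so $|\hat d_\varepsilon-d|\le2c\zeta/(1-c)$ there. Every state is within $2\varepsilon^{1/\alpha}$ of $U$, so by Lemma A.1 rounding both arguments adds at most $2\zeta$. Each of $K_\varepsilon$, $J+1$ and $B'$ is at most a constant times the logarithm in the statement. This proves part 1.

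For part 2, take $\beta=i^{-2}$ and apply the Borel–Cantelli lemma. □

### A.2 The Lower Bound

We perturb probabilities within pairs of points, as in Paninski (2008). The perturbations have matching low moments but different mean absolute values. This idea goes back to Lepski et al. (1999). Related moment-matching arguments give the lower bounds for the $L_1$ distance (Valiant & Valiant, 2011; Jiao et al., 2018) and the Wasserstein distance (Liang, 2019; Niles-Weed & Rigollet, 2022).

Here we use the idea twice, once inside the other. Each of many states hides a label that is expensive to read, and the distance $d(s_0,t_0)$ cannot be estimated without reading a constant fraction of the labels.

Call finitely many pairs $(x_t,x_t')$ a *system of width $w>0$* for a pseudometric $h$ if $h(x_t,x_t')=w$ for all $t$, and points from different pairs are at $h$-distance at least $w$.

**Lemma A.4.** *For such a system and any reals $a_t$,*
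$$\Big\|\sum_ta_t(\delta_{x_t'}-\delta_{x_t})\Big\|_h=w\sum_t|a_t|.$$

*Proof.* The upper bound is the triangle inequality. For the lower bound, set $f(x_t')=-f(x_t)=\frac w2\operatorname{sgn}a_t$. This is 1-Lipschitz on the points $p$ of the system, and $x\mapsto\min_p(f(p)+h(x,p))$ extends it. □

Let $k\ge4$ be even. For $\sigma\in\{\pm1\}^k$, put $\xi(\sigma)=\frac1k\sum_i\sigma_i$. Let $\pi_0$ and $\pi_1$ be the uniform laws on the two classes $\{\prod_i\sigma_i=\pm1\}$. Write $e_b=\mathbb E_{\pi_b}|\xi|$, and name the laws so that $\Delta:=e_1-e_0\ge0$. Under either law, any $k-1$ coordinates are independent and uniform. In particular, $\xi$ has mean zero.

**Lemma A.5.**

1. *$\Delta\ge k^{-3/2}$.*

2. *Let $m\in(0,1]$ and $b\in\{0,1\}^M$. Let $\theta_1,\dots,\theta_M$ be independent, with $\theta_z$ distributed as $\xi$ under $\pi_{b_z}$. Given $\theta$, draw $N_0\le Mk/(4m^2)$ independent points from the law that gives $(z,\pm)$ probability $(1\pm m\theta_z)/(2M)$. The unconditional law of this sample is within total variation $M2^{-k}$ of its law for $b=0$.*

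*Proof.* The two laws have densities $1\pm\prod_i\sigma_i$ with respect to the uniform law. So $\Delta$ is $2/k$ times the absolute value of $\mathbb E\big[|\sum_i\sigma_i|\prod_i\sigma_i\big]$ for uniform $\sigma$. Let $X=\sum_{i\le k-2}\sigma_i$, an even integer. Averaging $\sigma_{k-1}\sigma_k|X+\sigma_{k-1}+\sigma_k|$ over the last two signs gives
$$\tfrac14\big(|X+2|-2|X|+|X-2|\big)=\mathbf 1\{X=0\}.$$
On $\{X=0\}$, the product of the other signs is constant. Hence $\Delta=\frac2k\Pr(X=0)\ge k^{-3/2}$, using $\binom{2p}{p}4^{-p}\ge1/(2\sqrt p)$.

For part 2, write $\theta_z=\xi(\sigma_z)$. A draw can be generated by choosing $(z,i)$ uniformly and then a sign with mean $m\sigma_{z,i}$. Reveal the indices $i$ as well, which can only increase total variation. Condition on all the chosen pairs, and let $N_{z,i}$ be their counts. The signs for different $z$ are then independent.

Fix $z$, and let $R_i^\pm$ be the law of the $N_{z,i}$ signs given $\sigma_{z,i}=\pm1$. The Hellinger affinity of $R_i^+$ and $R_i^-$ is $(1-m^2)^{N_{z,i}/2}$, so $TV(R_i^+,R_i^-)\le m\sqrt{N_{z,i}}$. Under the two parity classes, the signs at $z$ have the laws
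$$\bigotimes_i\frac{R_i^++R_i^-}{2}\ \pm\ \bigotimes_i\frac{R_i^+-R_i^-}{2}.$$
Their total variation distance is $\prod_iTV(R_i^+,R_i^-)$. The counts are multinomial, so $\mathbb E\prod_iN_{z,i}\le(N_0/(Mk))^k$. By Jensen's inequality, the expected distance is at most $(m^2N_0/(Mk))^{k/2}\le2^{-k}$. Sum over $z$. □

**Proof of Theorem 3.1, part 3.**

*Step 1: parameters.* Fix $\ell>0$ such that $S$ contains a segment of length $30\ell$, and put $\kappa=\min\{1/2,L\ell/4\}$. Let $k=2\lceil C_0\log(|A|/\varepsilon)\rceil$, where $C_0$ is sufficiently large in terms of $S$, $c$ and $L$. In particular, we may assume that $k$ exceeds any given constant depending on these.

Choose $\tau_*$ attaining at least half of the supremum defining $\Phi(\varepsilon)$, and set
$$m=\varepsilon/\tau_*^\alpha\le1,\qquad\tau=\tau_*k^{-10/\alpha},\qquad\eta=m\tau.$$
Then $m\tau^\alpha=\varepsilon k^{-10}$, and
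$$\frac{\mathcal N(\tau)\mathcal N(\eta)}{m^2}\ge\frac{\Phi(\varepsilon)}2,\qquad\mathcal N(\eta)\ge\mathcal N(\tau)\ge\ell k^{10},\qquad|A|\,\mathcal N(\eta)^2\le\frac{2^k}{1000}.\tag{2}$$
The first inequality holds because $\tau\le\tau_*$ and $\eta\le\varepsilon\tau_*^{1-\alpha}$. The second uses the segment and $\eta\le\tau\le k^{-10}$. The third uses $\eta\ge(\varepsilon k^{-10})^{1/\alpha}$, finite box dimension, and the choice of $C_0$.

*Step 2: special states.* Take a $\tau$-separated set $Z'$ of size $\mathcal N(\tau)$ and an $\eta$-separated set $Y'$ of size $\mathcal N(\eta)$. The open balls of radius $6\ell$ around positions $0$, $12\ell$ and $24\ell$ of the segment are disjoint. So one of them contains at most half of $Z'$ and at most half of $Y'$. Delete its points from both sets.

Let $o_0$ be the center of that ball, and let $o_v$, for $0\le v\le6\ell$, be the point at distance $v$ further along the segment. Write $|x|=\rho(x,o_0)$, and define
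$$r_x^a=\min\{|x|,\ell\},\qquad s_0=o_{2\ell},\qquad t_0=o_{3\ell}.$$

Let $M$ be the largest multiple of $2k$ not exceeding $|Z'|/2$. The open balls of radius $\tau/2$ around the points of $Z'$ are disjoint. Let $Z$ consist of the $M$ centers whose balls contain the fewest points of $Y'$, and delete those points from $Y'$. This removes at most half of $Y'$, leaving at least $\mathcal N(\eta)/4$ points.

Put $G=\lfloor|Y'|/(k+2)\rfloor$. Designate $n=kG$ points of $Y'$ as *sources* and $2G$ others as *references*, and let $Y$ be the set of both. By (2),
$$M\ge\mathcal N(\tau)/5,\qquad n\ge\mathcal N(\eta)/5.\tag{3}$$

By connectedness, each $z\in Z$ has a partner $z'\in S$ with $\rho(z,z')=\tau/40$. We call the pairs $(z,z')$ *targets*. Finally, let $T=8k$ and $v_t=\ell/2+t\ell/(4T)$ for $1\le t\le T$. We call the pairs $(o_{v_t},o_{v_t+\tau})$ *tags*. Since $k$ is large, $\tau\le\ell/(8T)$.

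Let $\mu_{\rm src}$, $\mu_{\rm ref}$, $\mu_{\rm tar}$ and $\mu_{\rm tag}$ be uniform on the sources, the references, the $2M$ target points and the $2T$ tag points.

*Step 3: transitions.* On $[0,\ell]$, define
$$\varphi(v)=\min\big\{\ell,\ L\operatorname{dist}(v,\{0,v_1,\dots,v_T,\ell\})\big\}.$$
For $v\le\ell$, let $B_v$ be the point mass at $o_{\varphi(v)}$. Put
$$B_{2\ell}=(1-\kappa)\delta_{o_0}+\kappa\mu_{\rm src},\qquad B_{3\ell}=(1-\kappa)\delta_{o_0}+\kappa\mu_{\rm ref},$$
$$B_v=(1-2\kappa)\delta_{o_0}+\kappa\mu_{\rm tag}+\kappa\mu_{\rm tar}\quad\text{for }v\ge4\ell,$$
and interpolate linearly between $\ell$, $2\ell$, $3\ell$ and $4\ell$. The map $v\mapsto B_v$ is $L$-Lipschitz in $\|\cdot\|_\rho$, because $\varphi$ is $L$-Lipschitz and $2\kappa/\ell\le L$.

Choose words $\chi(z)\in\{\pm1\}^T$, for $z\in Z$, at pairwise Hamming distance at least $T/4$. A greedy choice works: by Hoeffding's inequality each word excludes a fraction at most $e^{-k}$ of the cube, and $M<e^k$. For $z\in Z$ and $\theta\in[-1,1]^Z$, define the signed measures
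$$E_z=\frac1{2T}\sum_t\chi_t(z)\big(\delta_{o_{v_t+\tau}}-\delta_{o_{v_t}}\big),\qquad E(\theta)=\frac m{2M}\sum_{z\in Z}\theta_z(\delta_{z'}-\delta_z).$$
They satisfy $\|E_z\|_\rho\le\tau/2$ and $\|E(\theta)\|_\rho\le\eta/2$.

Let $\psi_z(x)=(1-4\rho(x,z)/\tau)_+$ for $z\in Z$, and $\psi_y(x)=(1-4\rho(x,y)/\eta)_+$ for $y\in Y$. These functions are positive on pairwise disjoint subsets of $\{|x|>5\ell\}$. Given vectors $\theta^{y,a}\in[-1,1]^Z$, set
$$P_x^a=B_{|x|}+\kappa\sum_{z\in Z}\psi_z(x)E_z+\kappa\sum_{y\in Y}\psi_y(x)E(\theta^{y,a}).\tag{4}$$
This is a probability measure, since $|E_z|\le\mu_{\rm tag}$ and $|E(\theta)|\le\mu_{\rm tar}$.

We check that (4) is $L$-Lipschitz. Each perturbation term is $2\kappa$-Lipschitz in $x$ and has norm at most $\kappa$. At most one term is nonzero at each point, so their sum is $4\kappa$-Lipschitz, and $4\kappa\le L$. For states $x$ and $\bar x$ there are three cases.

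- If $|x|,|\bar x|\le5\ell$, only the term $B$ varies.
- If $|x|,|\bar x|\ge4\ell$, only the perturbation varies.
- If $|x|<4\ell$ and $|\bar x|>5\ell$, then $\|P_x^a-P_{\bar x}^a\|_\rho\le L(4\ell-|x|)+\kappa\le L\rho(x,\bar x)$.

*Step 4: distances among tags and targets.* For $v,v'\in[0,\ell]$, the fixed point equation reads
$$d(o_v,o_{v'})=|v-v'|+c\,d(o_{\varphi(v)},o_{\varphi(v')}).$$
We have $\varphi(v_t)=\varphi(0)=0$ and $\varphi(v_t+\tau)=\varphi(\tau)$. So the two points of every tag are at the same distance,
$$w_0=d(o_0,o_\tau)=\sum_{p\ge0}c^p\varphi^p(\tau),$$
where $\varphi^p$ is the $p$-th iterate. With $\ell_0=\ell/(4\max\{1,L\})$, we claim that
$$w_0\ge\ell_0\tau^\alpha.\tag{5}$$
If $\alpha=1$, use the term $p=0$. Otherwise $c=L^{-\alpha}$, and $\varphi(v)=Lv$ on $[0,\ell_0]$. For the first $p$ with $L^p\tau>\ell_0$, the $p$-th term equals $c^pL^p\tau=\tau^\alpha(L^p\tau)^{1-\alpha}\ge\ell_0\tau^\alpha$.

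By Lemma A.1, $w_0\le k^{-5}/(1-\sqrt c)\le\ell/(8T)$. Points from different tags have rewards differing by at least $\ell/(8T)$. So the tags form a system of width $w_0$ for $d$, and Lemma A.4 gives
$$\|E_z\|_d=w_0/2,\qquad\|E_z-E_{\bar z}\|_d\ge w_0/4\quad(z\ne\bar z).$$
All target points have reward $\ell$, and $\psi_z(z')=9/10$. Hence
$$d(z,z')=w_1:=c\kappa w_0/20,\qquad d(z,\bar z)\ge5w_1\quad(z\ne\bar z).$$
By the triangle inequality, points from different targets are at distance at least $3w_1$. So the targets form a system of width $w_1$, whatever the vectors $\theta^{y,a}$ are. Lemma A.4 now gives, for $y,\bar y\in Y$,
$$d(y,\bar y)=\frac{c\kappa mw_1}{2}\,\max_a\frac{\|\theta^{y,a}-\theta^{\bar y,a}\|_1}{M}.\tag{6}$$
The states $s_0$ and $t_0$ also have equal rewards, so
$$d(s_0,t_0)=c\kappa\,T_K(d)(\mu_{\rm src},\mu_{\rm ref}).\tag{7}$$

*Step 5: two random MDPs.* A *label* is a pair in $\{1,\dots,G\}\times\{\pm1\}$. We write it as a word in $\{0,1\}^k$, using $k-1$ bits for the number and one bit for the sign, which (2) allows. Split $Z$ into $2k$ blocks $Z_{l,b}$ of equal size, for $1\le l\le k$ and $b\in\{0,1\}$.

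Give the $2G$ labels to the $2G$ references in a fixed way. A reference with label $\bar\lambda$ has, for every action, $\theta_z=1$ on the blocks $Z_{l,\bar\lambda_l}$ and $\theta_z=0$ elsewhere.

Under hypothesis $H\in\{0,1\}$, the sources are generated by the following independent choices.

- Draw $\sigma_1,\dots,\sigma_G$ independently from $\pi_H$. For $j\le G$ and $i\le k$, *item* $(j,i)$ has label $(j,\sigma_{j,i})$.
- Assign the $n$ items, with their labels, to the $n$ sources by a uniformly random bijection.
- Give each source one uniformly random *active* action.

Given these choices, the coordinates $\theta_z^{y,a}$ at the sources are independent. Suppose that $y$ has label $\lambda$. Then $\theta_z^{y,a}$ has the law of $\xi$ under $\pi_1$ if $a$ is active at $y$ and $z\in\bigcup_lZ_{l,\lambda_l}$. Otherwise it has the law of $\xi$ under $\pi_0$.

Consider a source with label $\lambda$ and a reference with label $\bar\lambda$. Under both laws, $\mathbb E|\xi-1|=1$. So the conditional mean of $\|\theta^{y,a}-\theta^{\bar y,a}\|_1/M$ is
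$$\frac{1+e_0}2+\frac{\Delta}{2k}\operatorname{Ham}(\lambda,\bar\lambda)\,\mathbf 1\{a\text{ is active at }y\},$$
where $\operatorname{Ham}$ is Hamming distance.

Call the MDP *typical* if all these averages are within $\Delta^2/(32k)$ of their conditional means, and $\frac1G\sum_j|\xi(\sigma_j)|$ is within $\Delta/8$ of $e_H$. By Hoeffding's inequality, (2) and Lemma A.5, the probability that it is not typical is at most
$$2^k\exp(-Mk^{-8}/2048)+2\exp(-Gk^{-3}/32).$$
This is below $0.01$ for large $k$, since $M\ge\ell k^{10}/5$ and $G\ge\ell k^9/5$.

The distribution of source labels minus that of reference labels is
$$\frac1{2G}\sum_j\xi(\sigma_j)\big(\delta_{(j,+)}-\delta_{(j,-)}\big).$$
These pairs of labels form a system of width 1 for Hamming distance. By Lemma A.4, the optimal Hamming transport cost from sources to references is $\frac1{2G}\sum_j|\xi(\sigma_j)|$. Put
$$\Gamma=\frac{c^2\kappa^2mw_1}2,\qquad g=\frac{\Gamma\Delta^2}{16k},\qquad V_H=\Gamma\Big(\frac{1+e_0}2+\frac{\Delta e_H}{4k}\Big).$$
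A coupling in (7) involves only distances from sources to references. So (6) and (7) show that every typical MDP satisfies
$$|d(s_0,t_0)-V_H|\le\Gamma\Big(\frac{\Delta^2}{32k}+\frac{\Delta}{4k}\cdot\frac\Delta8\Big)=g,\qquad\text{while}\qquad V_1-V_0=4g.$$
By (5), $g\ge c^3\kappa^3\ell_0\,\varepsilon k^{-14}/640$. This exceeds the error in the theorem for a suitable $C'$.

Suppose, for a contradiction, that an algorithm with at most $|A|\Phi(\varepsilon)$ calls has error less than $g$ with probability at least $2/3$ on every MDP of the form (4). Choosing the $V_H$ nearest to its output gives a test $\hat H$ that is correct with probability at least $0.66$ under each hypothesis. Thus
$$\Pr\nolimits_1(\hat H=1)-\Pr\nolimits_0(\hat H=1)\ge0.32.\tag{8}$$

*Step 6: reading a label is expensive.* A *row* is a pair $(y,a)$ with $y$ a source. Its *type* is the label of $y$ if $a$ is active, and "inactive" otherwise. Give each row an infinite tape of independent draws from $\mu_{\rm tar}+E(\theta^{y,a})$.

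Every call can be simulated from these tapes. If $\psi_y(x)>0$ for a source $y$, a call at $(x,a)$ reads the next entry of tape $(y,a)$ with probability $\kappa\psi_y(x)$, and otherwise draws from a fixed known law. All other calls have fixed known laws. Given the types, with the vectors $\theta$ integrated out, the tapes are independent and the law of each depends only on its type.

Let $N_0=\lfloor Mk/(4m^2)\rfloor$, and modify the experiment as follows. The first $N_0$ entries of every tape are drawn as if its row were inactive. The rest of the tape follows the original conditional law given the true type and those entries, defined arbitrarily for entries of probability zero. By Lemma A.5 and (2), this changes the joint law by at most $|A|nM2^{-k}\le0.001$ in total variation, under either hypothesis.

In the modified experiment, the first $N_0$ entries are independent of the types. So the test can be run by a randomized procedure that generates these entries itself. It *opens* a row, meaning that it asks for the row's type, only when it needs entry $N_0+1$, and then generates the rest of that tape. By (2), (3) and $N_0\ge Mk/(8m^2)$, the number of rows opened is at most
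$$\frac{|A|\Phi(\varepsilon)}{N_0}\le\frac{400|A|n}{k}\le\frac{|A|n}{200}=:q.$$

*Step 7: too few labels are read.* Consider a source whose active row has not been found and at which fewer than $|A|/2$ rows have been opened. Given the history, a new row at this source is active with probability at most $2/|A|$. Moreover, at most $2q/|A|$ sources ever have $|A|/2$ or more rows opened. So the expected number of active rows found is at most $4q/|A|=n/50$. By Markov's inequality, more than $n/2$ are found with probability at most $0.04$.

The bijection from items to sources is uniform and independent of the active actions. We may therefore generate it as the procedure runs: order the items uniformly at random, and give the $p$-th item to the $p$-th source whose active row is found.

The first $n/2$ items include all $k$ items of some $j$ with probability at most $G2^{-k}\le0.001$. For any other ordering, the signs of the first $n/2$ items are independent and uniform under both hypotheses. So the first $n/2$ labels under $H=0$ and $H=1$ can be coupled to agree with probability at least $0.999$.

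Use the same active actions and the same internal randomness under both hypotheses. The two runs then coincide with probability at least $0.959$. Returning to the original experiment, the left side of (8) is at most $0.041+0.002$. This is a contradiction. □

### A.3 A Single Grid

**Proof of Proposition 4.1.** In both examples below, $r_x^a=x$ and all actions have the same transitions.

Among $|U|+1$ equally spaced points spanning $[1/2,1]$, two points $s$ and $t$ have the same representative. Their estimated distance is zero, and $|s-t|\ge1/(2|U|)$. Consider the deterministic dynamics
$$x\mapsto\min\{1,\ L\operatorname{dist}(x,\{0,s\})\}.$$
The orbit of $s$ moves to 0 and stays there. The gap between the two orbits is multiplied by $L$ at each step for as long as it is at most $1/(4L)$. The argument for (5) gives $d(s,t)\ge|s-t|^\alpha/(4L)$. Hence $|U|\ge\frac12(4L\varepsilon)^{-1/\alpha}$.

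Next, let $P_x^a=\frac12(\delta_0+\delta_1)$ for all $x$, so that $d(s,t)=|s-t|$. Put $u=[0]$ and $v=[1]$, and let $\hat d$ be the estimate. If its uniform error is at most $\varepsilon$, then $\hat d(u,v)\ge1/2$. This event has positive probability, so $u\ne v$.

Fix an action, and let $\hat p_u$ and $\hat p_v$ be the empirical probabilities of moving to 1 from $u$ and from $v$. On the same event, the fixed point equation gives
$$|u-v|+\varepsilon\ \ge\ \hat d(u,v)\ \ge\ |u-v|+c\,|\hat p_u-\hat p_v|\,\hat d(u,v),$$
so $|\hat p_u-\hat p_v|\le2\varepsilon/c$.

The variable $i(\hat p_u-\hat p_v)+i$ is binomial with parameters $2i$ and $1/2$, and each of its atoms has probability at most $\min\{1/2,i^{-1/2}\}$. The event therefore has probability at most $1/2+4\varepsilon\sqrt i/c$. For this to reach $2/3$, we need $i\ge(c/(24\varepsilon))^2$. The method makes $|A|\,|U|\,i$ calls, which proves the claim. □
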